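\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{enumerate}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Vin}{V_{\mathrm{in}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\PWM{\mathbb{PWM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\title{\LARGE \bf Necessary and sufficient large-signal stability conditions\\ for semi-quasi-Z-source inverters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the transients of the semi-quasi-Z-source inverter die out depends on the applied duty signal. This paper determines exactly when they do, for the ideal inverter in continuous conduction mode with a resistive load. The load may be nonlinear and time-varying, with incremental conductance between two positive constants. To every measurable duty signal with values in $[0,1]$ we attach an explicit series, and we prove that all transients vanish if and only if the series diverges. The series involves neither the load nor the output capacitor, and its partial sums bound the decay. The result covers the switched and averaged models at once and needs no dwell-time, period limit or persistence of excitation. From it we derive a closed-form characterization of uniform exponential stability and the exact stability region for pulse-width modulation (PWM). We also find the sharp order of the worst-case time needed to halve a transient when the duty cycle keeps a small margin $\epsilon$ from $0$ and $1$. This order is $\epsilon^{-2}$ for the averaged model and for a fixed PWM period below $\pi\sqrt{L_1C_1}$, and $\epsilon^{-4}$ at that period.
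\end{abstract}

\section{Introduction}

The semi-quasi-Z-source inverter of Cao et al.\ \cite{cao} produces a sinusoidal voltage from a DC source by means of two switches and a time-varying duty cycle. Its open-loop operation relies on the circuit forgetting its initial state. This property is delicate, because the load is the only dissipative element and neither switching mode is asymptotically stable.

Haimovich, Middleton and De Nicol\'o \cite{hmd} proved exponential stability for a linear resistive load in two situations. In the averaged model, the duty cycle must stay a fixed distance from $0$ and $1$. In the switched model, the signal must come from a pulse-width modulator (PWM) with a positive dwell-time and a period below $\pi\sqrt{L_1C_1}$. Other load types and uncontrolled conduction were treated in \cite{dhm}, and nonlinear time-varying loads in \cite{mhg,hm}. Mancilla-Aguilar and Garc\'ia \cite[Example~6.3]{mg} obtained global uniform asymptotic stability without the minimum and maximum dwell-times assumed before. These conditions on the signal are sufficient ones, and they concern stability that is uniform in the initial time. They leave open which signals extinguish the transients, and how the decay deteriorates near the limits of the operating range.

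In this work, we answer both questions for continuous conduction mode (CCM) and resistive loads with incremental conductance between two positive constants. Our main result, Theorem~\ref{thm:main}, shows that all transients vanish if and only if an explicit series computed from the duty signal diverges. The signal is only required to be measurable. For PWM signals of any period, the series depends on the circuit only through $L_1C_1$. For general signals it also depends on $L_1/L_2$, and we show that this dependence cannot be removed. The uniform stability theorems of \cite{hmd} then follow in sharp form.

The remainder of the paper is organized as follows. Section~\ref{sec:inv} gives the model and constructs the series. Section~\ref{sec:arb} contains the results for arbitrary duty signals. Sections~\ref{sec:avg} and~\ref{sec:sw} specialize them to the averaged and switched models, and Section~\ref{sec:con} concludes. The theorems are proved in the Appendix.

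\textbf{Notation.} The imaginary unit is $\ii$, $|\cdot|$ is the Euclidean norm, and $\|v\|_J$ is the $L^2$ norm on an interval $J$. We write $a\lesssim b$ or $a=O(b)$ if $|a|$ is at most a constant times $b$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Unless otherwise stated, constants depend only on the circuit components, the load bounds and, when the partition (P) below is used, the PWM period.

\section{Semi-quasi-Z-source inverter}
\label{sec:inv}

\subsection{Switched and averaged models}

In CCM the inverter obeys \cite{hmd}
\begin{equation}
\label{eq:circ}
\begin{aligned}
L_1\dot i_{L_1}&=-(1-d)v_{C_1}+d\Vin,\\
C_1\dot v_{C_1}&=(1-d)i_{L_1}-d\,i_{L_2},\\
L_2\dot i_{L_2}&=d\,v_{C_1}+v_{C_2}-(1-d)\Vin,\\
C_2\dot v_{C_2}&=-i_{L_2}-f(t,v_{C_2}).
\end{aligned}
\end{equation}
A \emph{duty signal} is any measurable $d:[0,\infty)\to[0,1]$. In the switched model, $d$ takes the values $1$ (Mode~I) and $0$ (Mode~II). In the averaged model it is the duty cycle. The functions $\Vin$ and $f(\cdot,0)$ are bounded, $\Vin$ and $f$ are measurable in $t$, and the load current satisfies
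\begin{equation}
\label{eq:load}
0<G_-\le\frac{f(t,a)-f(t,b)}{a-b}\le G_+\quad\text{for }a\ne b.
\end{equation}
The load in \cite{hmd} is $f(t,a)=a/R$.

\emph{From now on, time is measured in units of $\sqrt{L_1C_1}$.} We use the scaled state
\[
X:=(\sqrt{L_1}\,i_{L_1},\sqrt{C_1}\,v_{C_1},\sqrt{L_2}\,i_{L_2},\sqrt{C_2}\,v_{C_2}).
\]
A \emph{transient} is the difference $x=(y_1,y_2,u,v)$ of two trajectories $X$ with the same $d$ and $\Vin$. It satisfies
\begin{equation}
\label{eq:x}
\begin{aligned}
\dot y_1&=-(1-d)y_2, & \dot u&=\gamma d\,y_2+\nu v,\\
\dot y_2&=(1-d)y_1-\gamma d\,u, & \dot v&=-\nu u-g(t)v,
\end{aligned}
\end{equation}
where $\gamma=\sqrt{L_1/L_2}$ and $\nu=\sqrt{L_1C_1/(L_2C_2)}$. The function $g$ is measurable with values in $[g_-,g_+]$, where $g_\pm=G_\pm\sqrt{L_1C_1}/C_2$. We call any such $g$ \emph{admissible}. The energy balance reads
\begin{equation}
\label{eq:energy}
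\tfrac{d}{dt}|x|^2=-2gv^2 .
\end{equation}

\subsection{Excitation sequence of a duty signal}

The $L_1C_1$ loop oscillates during Mode~II and is coupled to the load during Mode~I. Its nominal phase is
\[
\theta(t):=\int_0^t(1-d(s))\,ds .
\]
We divide $[0,\infty)$ into consecutive \emph{blocks} $B_k=[t_k,t_{k+1}]$, $k\ge0$, in one of two ways.

\begin{enumerate}
\item[(P)] A \emph{PWM signal} of period $T>0$ equals $1$ on $[kT,kT+D_kT)$ and $0$ on the rest of $[kT,(k+1)T)$, with arbitrary $D_k\in[0,1]$. For such a signal we may take $t_k=kT$.
\item[(G)] For a general signal, let $h=1/10$ and consider the cells $[jh,(j+1)h]$. In each cell, call \emph{heavy} the half on which $\int d$ is larger (the left one in case of a tie), and call the other half \emph{light}. Merge two cells whenever their heavy halves touch. The resulting blocks have length $h$ or $2h$, and every $t_k$ with $k\ge1$ is an endpoint of a light half.
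\end{enumerate}

Let $m_k=\int_{B_k}d$ and let $D_k=m_k/(t_{k+1}-t_k)$ be the mean duty cycle. Let $\theta_k\in\theta(B_k)$ be the argument of $\int_{B_k}d\,e^{\ii\theta}$, with $\theta_k=\theta(t_k)$ if $m_k=0$. Define
\begin{gather}
F_k(t):=\int_{t_k}^t d(s)\sin(\theta(s)-\theta_k)\,ds,\notag\\
S_k:=-\int_{B_k}F_k,\qquad \Gamma_k:=-\int_{B_k}d\,F_k,\label{eq:SG}\\
\alpha_k:=\gamma^2\sum_{j<k}\Gamma_j,\qquad\vartheta_k:=\theta_k+\alpha_k .\label{eq:phase}
\end{gather}
We will see that $0\le\Gamma_k\le S_k$. The number $S_k$ measures how widely the phases at which Mode~I is applied are spread within $B_k$. The angle $\vartheta_k$ is their mean, corrected for the reactive effect of $L_2$.

\begin{defn}
Let $\zeta_k=e^{2\ii\vartheta_k}$, $Z_0=0$ and
\begin{equation}
\label{eq:Z}
Z_{k+1}=Z_k+D_k^2(\zeta_k-Z_k).
\end{equation}
The \emph{excitation sequence} of $d$ is
\begin{equation}
\label{eq:E}
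E_k:=S_k^2+D_k^2\,|\zeta_k-Z_k|^2 .
\end{equation}
\end{defn}

Thus $Z_k$ is a running average of past phasors, $|Z_k|\le1$, and $E_k\lesssim D_k^2$. In case (P), $\theta$ is constant during each pulse, so that
\begin{equation}
\label{eq:pwm}
S_k=\Gamma_k=0,\qquad\vartheta_k=T\sum_{j<k}(1-D_j).
\end{equation}

\section{Stability under an arbitrary duty signal}
\label{sec:arb}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There exist positive constants $K$, $c$ and $G$ such that the following hold for every duty signal with partition (G), and for every PWM signal of period $T$ with partition (P). In the latter case the constants may depend on $T$.
\begin{enumerate}[a)]
\item For every admissible $g$ and all $n\ge l$, all solutions of (\ref{eq:x}) satisfy
\[
|x(t_n)|\le K\exp\Big(-c\sum_{k=l}^{n-1}E_k\Big)|x(t_l)| .
\]
\item For every $l$ there is a unit vector $x_l$ such that, for every admissible $g$ and all $n\ge l$, the solution with $x(t_l)=x_l$ satisfies
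\[
|x(t_n)|\ge1-G\Big(\sum_{k=l}^{n}E_k\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{cor}
\label{cor:iff}
Consider (\ref{eq:circ}) with any load satisfying (\ref{eq:load}). All transients converge to zero if and only if
\begin{equation}
\label{eq:series}
\sum_{k=0}^\infty E_k=\infty .
\end{equation}
If (\ref{eq:series}) fails, then no trajectory is attractive, even locally.
\end{cor}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}a) and (\ref{eq:energy}). If the series converges, choose $l$ with $G^2\sum_{k\ge l}E_k\le1/4$. Given any trajectory, perturb it at time $t_l$ by $sx_l$, with $s\ne0$ arbitrarily small. Since $f$ is globally Lipschitz, the perturbed trajectory extends back to $t=0$, where the perturbation tends to zero with $s$. The difference solves (\ref{eq:x}) for some admissible $g$. By Theorem~\ref{thm:main}b), its norm never falls below $|s|/2$.
\end{proof}

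Condition (\ref{eq:series}) does not involve $C_2$ or the load. By (\ref{eq:pwm}), for PWM signals it does not involve $L_2$ either. For general switching signals it must, as we now show.

\begin{exmp}
Fix $L_1$, $C_1$ and $\gamma_0>0$. Let $\epsilon_j=j^{-1/4}$ for all $j$ so large that $3\epsilon_j<h/2$. The $j$-th \emph{burst} applies Modes I, II, I for a time $\epsilon_j$ each, and is preceded by a Mode~II interval of length in $[\pi,2\pi)$. Under (G), each burst lies in a single block. The other blocks affect neither (\ref{eq:Z}) nor (\ref{eq:series}), so we index blocks by their bursts. Then $D_j\asymp\epsilon_j$ and $S_j=2\Gamma_j=2\epsilon_j^2\sin(\epsilon_j/2)$, whence $\sum S_j^2<\infty$. Choose the Mode~II intervals so that $\vartheta_j\in\pi\mathbb Z$ when $\gamma=\gamma_0$.

If $\gamma=\gamma_0$, then $\zeta_j=1$, and (\ref{eq:Z}) telescopes to $\sum D_j^2|1-Z_j|\le1$. Hence (\ref{eq:series}) fails.

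If $\gamma\ne\gamma_0$, let $\Ec_n$ be the sum of $E_j$ over $n^2\le j\le n^2+n$. In this range $D_j^2\asymp1/n$, and $\vartheta_j$ moves modulo $\pi$ in one direction by steps of order $n^{-3/2}$. Therefore $\sum D_j^2|\zeta_j-Z_{n^2}|^2\gtrsim1/n$ for large $n$. By (\ref{eq:Z}) and Cauchy--Schwarz, $|Z_j-Z_{n^2}|^2\lesssim\Ec_n$. It follows that $\Ec_n\gtrsim1/n$, so (\ref{eq:series}) holds.

This signal therefore extinguishes all transients for every value of $L_2$ except exactly one.
\end{exmp}

In a frame rotating with $\theta$, system (\ref{eq:x}) has the skew-symmetric coupling of the adaptive control error models of Morgan and Narendra \cite{mn}, with regressor $\gamma d\,(\sin\theta,\cos\theta)$. They characterized uniform asymptotic stability of such models by persistence of excitation. Without persistence, Barabanov and Ortega gave separate necessary conditions and sufficient conditions for the gradient equation \cite{bo1}. For strictly positive real error models, a sufficient condition is given in \cite{bo2}, where it is noted that no necessary and sufficient one had been reported. Corollary~\ref{cor:iff} gives such a condition for the inverter. Its proof uses two features of this circuit, namely that $d\ge0$ and that $\theta$ is monotone. The correction $\alpha_k$ is analogous to the frequency shift of second-order averaging, but it is not assumed to be small.

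We next consider uniformity. Let $\Dc$ be a set of duty signals. The inverter is \emph{uniformly exponentially stable} (UES) over $\Dc$ if there are $K,\lambda>0$ such that all transients satisfy $|x(t)|\le Ke^{-\lambda(t-s)}|x(s)|$ for $t\ge s\ge0$ and $d\in\Dc$. For an interval $I$, define
\begin{equation}
\label{eq:Q}
Q(I):=\int_Id-\Big|\int_Id\,e^{2\ii\theta}\Big|=2\min_\psi\int_Id\sin^2(\theta-\psi).
\end{equation}

\begin{theorem}
\label{thm:unif}
Consider the following condition: there exist $\tau,\mu>0$ such that
\begin{equation}
\label{eq:PE}
Q([t,t+\tau])\ge\mu\quad\text{for all }t\ge0,\ d\in\Dc .
\end{equation}
\begin{enumerate}[a)]
\item For any load satisfying (\ref{eq:load}), the inverter is UES over $\Dc$ if and only if (\ref{eq:PE}) holds. In that case (\ref{eq:circ}) is input-to-state stable with respect to $\Vin$ and $f(\cdot,0)$, with exponential decay and linear gain, uniformly over $\Dc$.
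\item Let $\Vin=0$. In place of (\ref{eq:load}), let $f(t,a)$ be continuous in $a$, with $af(t,a)\ge\beta_1(|a|)$ and $|f(t,a)|\le\beta_2(|a|)$ for some continuous positive definite $\beta_1,\beta_2$. Then the origin is globally uniformly asymptotically stable over $\Dc$ if and only if (\ref{eq:PE}) holds.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:unif} is in the spirit of \cite{mn}, and of the general characterization in \cite{mg} by detectability of limiting control systems. Its contribution is the closed form (\ref{eq:PE}), which involves only $d$ and $L_1C_1$. Being necessary, (\ref{eq:PE}) contains every sufficient condition on the signal for these properties and loads. Item b) admits saturating loads such as those in \cite{hm}.

\section{Averaged model stability}
\label{sec:avg}

In this section and the next, the load satisfies (\ref{eq:load}). We first remove the duty cycle margin of \cite{hmd} for periodic operation.

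\begin{cor}
\label{cor:per}
If $d$ is periodic and $0<d<1$ on a set of positive measure, then the inverter is UES.
\end{cor}
\begin{proof}
The value of $Q$ is the same on successive periods. If it were zero, then $\theta\in\psi+\pi\mathbb Z$ a.e.\ on $\{d>0\}$ for some $\psi$. This gives $1-d=\dot\theta=0$ a.e.\ on that set, a contradiction. Now apply Theorem~\ref{thm:unif}a).
\end{proof}

This covers the modulation law $d=(1-A\sin\omega t)/(2-A\sin\omega t)$ of \cite{cao} at full amplitude $A=1$, where $d$ reaches $0$.

To quantify decay, define the \emph{halving time} $H(\Dc)$ as the least $\tau$ such that $|x(t+\tau)|\le|x(t)|/2$ for all transients, all $t\ge0$ and all $d\in\Dc$. By (\ref{eq:energy}),
\begin{equation}
\label{eq:half}
|x(t)|\le2^{\,1-(t-s)/H(\Dc)}|x(s)|,\qquad t\ge s .
\end{equation}

\begin{theorem}
\label{thm:avg}
Let $\Dc_\epsilon$ be the set of duty signals with values in $[\epsilon,1-\epsilon]$. Let $\Dc'_\epsilon\supset\Dc_\epsilon$ be the set of those whose mean over every interval of length $1/60$ lies in $[\epsilon,1-\epsilon]$. For all sufficiently small $\epsilon>0$:
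\begin{enumerate}[a)]
\item $H(\Dc_\epsilon)\asymp H(\Dc'_\epsilon)\asymp\epsilon^{-2}$.
\item If $f(\cdot,0)=0$ and $d\in\Dc'_\epsilon$, then
\[
\limsup_{t\to\infty}|X(t)|\lesssim\epsilon^{-2}\sup|\Vin| .
\]
For a linear resistor, this order is attained in $\Dc_\epsilon$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:avg} gives the optimal dependence on the margin of the transient and ultimate bounds in \cite[Theorem~1]{hmd}, whose improvement was proposed there as future work. The set $\Dc'_\epsilon$ contains every PWM signal with $T\le1/240$ and $D_k\in[2\epsilon,1-2\epsilon]$, because whole periods fill at least half of any interval of length $1/60$. The upper bounds thus hold for the switched model too, uniformly as the switching frequency grows.

\section{Switched model stability}
\label{sec:sw}

As in \cite{hmd}, for $0<2\epsilon\le T$ let $\PWM(T,\epsilon)$ be the set of PWM signals of period $T$ with $D_kT\in[\epsilon,T-\epsilon]$ for all $k$.

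\begin{theorem}
\label{thm:sw}
Fix $T>0$.
\begin{enumerate}[a)]
\item The inverter is UES over $\PWM(T,\epsilon)$ if and only if $[\epsilon,T-\epsilon]$ contains no integer multiple of $\pi$. Otherwise, some signal in this class leaves a nonvanishing transient.
\item Let $p=2$ if $T<\pi$ and $p=4$ if $T=\pi$. For all sufficiently small $\epsilon$,
\[
H(\PWM(T,\epsilon))\asymp\epsilon^{-p}.
\]
\item Let $T\le\pi$, let $p$ be as in b), and let $\epsilon_k\in[0,T/2]$ be nonincreasing. All transients vanish for every PWM signal with $D_kT\in[\epsilon_k,T-\epsilon_k]$ if and only if $\sum_k\epsilon_k^p=\infty$.
\end{enumerate}
\end{theorem}

In our time unit, \cite[Theorem~2]{hmd} is the sufficiency in item a) for $T<\pi$ and a linear load. The resonance at multiples of $\pi$ was identified in Lemma~1 of that paper. Items b) and c) show that the guaranteed decay changes order at the critical period, and they give the exact speed at which the dwell-times may shrink to zero.

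\section{Conclusions}
\label{sec:con}

For resistive loads with incremental conductance between two positive constants, we have characterized the duty signals under which the semi-quasi-Z-source inverter forgets its initial state. The criterion is the divergence of an explicit series, and it applies to the switched and averaged models alike. The same estimates give the exact condition for uniform stability and the sharp orders of the worst-case halving time.

The analysis is confined to the ideal CCM model, and we have not optimized the constants. Exact criteria for dynamic loads, and for the uncontrolled conduction studied in \cite{dhm}, are left for future work.

\appendix

\section*{Proof of Theorem~\ref{thm:main}}

We require three lemmas, which together reduce (\ref{eq:x}) to a planar recursion. We begin with some identities and estimates used in all three.

\emph{Block quantities.} Fix a block $B=B_k$ and drop the index where possible. Let $\rho=\rho_k:=|x(t_k)|$, which bounds $|x|$ on $B$. Put
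\[
\delta=\theta-\theta_k,\quad N=\int_Bd\,|\sin\delta|,\quad V=\int_Bd\,\delta\sin\delta .
\]
On $B\cap\{d>0\}$ we have $|\delta|\le1/5$ and $\sin\delta$ is nondecreasing. The definition of $\theta_k$ makes $F$ vanish at both ends of $B$. Hence $-N\le F\le0$. Integration by parts, with $\dot\delta=1-d$, gives
\begin{equation}
\label{eq:gini}
\begin{gathered}
S=\Gamma+V,\\
\Gamma=\frac12\iint_{s<t}d(s)d(t)[\sin\delta(t)-\sin\delta(s)]\,ds\,dt,
\end{gathered}
\end{equation}
where $s,t\in B$. Since $\int_Bd\sin\delta=0$, the last formula implies
\begin{equation}
\label{eq:mN}
mN\le4\Gamma .
\end{equation}
Also $N,S\lesssim m\asymp D\le1$.

\emph{Test functions.} Let $J$ be an interval of length $\asymp1$ with left endpoint $s_0$. On $J$ define
\[
U=-\frac1\nu\Big(v+\int_{s_0}^tgv\Big),\qquad q=y_2+\gamma U .
\]
Then $\dot U=u$, $\|U\|_J\lesssim\|v\|_J$, and
\begin{equation}
\label{eq:q}
\dot q=(1-d)(y_1+\gamma u).
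\end{equation}
Call $\chi$ a \emph{test function} if its $C^2$ norm is $O(1)$ and $\chi=\dot\chi=0$ at both ends of $J$. We have $\int\chi u=-\int\dot\chi U$ and $\gamma\int\chi d\,y_2=\int\ddot\chi U-\nu\int\chi v$. Therefore
\begin{equation}
\label{eq:test}
\Big|\int_J\chi u\Big|+\Big|\int_J\chi d\,y_2\Big|+\Big|\int_J\chi d\,q\Big|\lesssim\|v\|_J .
\end{equation}
The bound on the first term, together with the equation for $\dot u$, yields
\begin{equation}
\label{eq:supu}
\sup_J|u|\lesssim\|v\|_J+\int_Jd\,|y_2| .
\end{equation}
Finally, take $J=B$ and let $q_*$ be the value of $q$ at a point where $\delta=0$. By (\ref{eq:q}), $|q-q_*|\lesssim\rho|\delta|$, so
\begin{equation}
\label{eq:qstar}
\int_Bd\,|y_2-q_*|\lesssim N\rho+\|v\|_B .
\end{equation}

\begin{lem}
\label{lem:cut}
For every $k\ge1$ there is $j\in\{k-1,k\}$ such that $|u(t_k)|\lesssim\|v\|_{B_j}+S_j\rho_j$.
\end{lem}
\begin{proof}
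In case (P), take $B=B_{k-1}$ and $m_0=T/2$. In case (G), take the block $B$ containing a cell whose light half has $t_k$ as an endpoint, and $m_0=h/8$.

Suppose that $m\ge m_0$. Take a test function $0\le\chi\le1$ on $B$ that equals $1$ outside a set of measure $m_0/2$. Then $\int\chi d\ge m_0/2$, so (\ref{eq:test}) and (\ref{eq:qstar}) give $|q_*|\lesssim N\rho+\|v\|_B$. Also $N\lesssim S$ by (\ref{eq:mN}). Thus $\int_Bd|y_2|\lesssim S\rho+\|v\|_B$, and (\ref{eq:supu}) gives the claim.

Suppose that $m<m_0$. In case (P), $d=0$ on the second half of $B$, and we apply (\ref{eq:supu}) there. In case (G), let $J$ be the quarter of the cell adjacent to $t_k$ and let $J'$ be the heavy half, so that $\int_Jd\le\int_{J'}d$. Across the quarter between them, $\theta$ increases by at least $h/4-m>h/8$. Hence $|\delta|\ge h/16$ throughout $J$ or throughout $J'$. In either case $\int_Jd\lesssim V\le S$, and we apply (\ref{eq:supu}) on $J$.
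\end{proof}

\begin{lem}
\label{lem:spread}
For every $k\ge1$, $S_k\rho_k\lesssim\|v\|_{[t_{k-1},t_{k+2}]}$.
\end{lem}
\begin{proof}
We may assume case (G) and $m>0$. Let $J=[t_k-h,t_{k+1}+h]$, whose length is at most $0.4$, and let $\bar\rho=|x(t_k-h)|\ge\rho$. Since $S\lesssim1$, we may also assume $\|v\|_J\le\epsilon_0\bar\rho$ for a small constant $\epsilon_0$.

On $J$, both $u$ and $v$ are Lipschitz with constant $O(\bar\rho)$. If $|v|$ reaches $\beta\bar\rho$, then $\|v\|_J\gtrsim\beta^{3/2}\bar\rho$. If $|u|$ does, then $\|U\|_J\gtrsim\beta^{5/2}\bar\rho$. So, for small $\epsilon_0$, we have $\gamma|u|\le0.1\bar\rho$ on $J$, and one of $|y_1|,|y_2|$ is at least $0.6\bar\rho$ at $t_k-h$. Since $|\dot y_1|,|\dot y_2|\le\bar\rho$, that component keeps its sign and has modulus at least $0.2\bar\rho$ on $J$.

Take a test function $0\le\phi\le1$ on $J$ with $\phi=1$ on $B$. Put $w=\phi d$ and $\hat m=\int w\ge m$. If the large component is $y_2$, then (\ref{eq:test}) gives $\hat m\bar\rho\lesssim\|v\|_J$, which suffices because $S\lesssim m$.

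Suppose it is $y_1$. For functions $a,b$ on $J$, write
\[
[a,b]:=\frac1{\hat m}\iint_{s<t}w(s)w(t)\,(a(t)-a(s))(b(t)-b(s)),
\]
which is $\hat m$ times their covariance under the density $w/\hat m$. Let $\bar t$ be the mean of $t$ under this density. By (\ref{eq:q}), $q$ is monotone with $|\dot q|\ge0.1\bar\rho\,\dot\theta$. Using (\ref{eq:test}) with $\chi=(t-\bar t)\phi$,
\[
0.1\bar\rho\,[t,\theta]\le|[t,q]|=\Big|\int_J\chi d\,q\Big|\lesssim\|v\|_J .
\]
It remains to show that $[t,\theta]\ge S$. Let $\hat M$ be a primitive of $w$. Since $\dot\theta+w\le1$, we have $[t,\theta]\ge[\theta,\theta]+[\hat M,\theta]$. Now
\begin{align*}
[\theta,\theta]&=\min_\psi\int_Jw(\theta-\psi)^2\ge\min_\psi2\int_Bd\,(1-\cos(\theta-\psi))\\
&=2\int_Bd\,(1-\cos\delta)\ge V,\\
[\hat M,\theta]&=\frac12\iint_{s<t}w(s)w(t)(\theta(t)-\theta(s))\ge\Gamma .
\end{align*}
The conclusion follows from (\ref{eq:gini}).
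\end{proof}

Define
\begin{align*}
\xi_k&:=e^{-\ii(\theta(t_k)+\alpha_k)}(y_1+\ii y_2)(t_k),\\
r_k&:=|u(t_k)|+|u(t_{k+1})|+\|v\|_{B_k}+S_k\rho_k .
\end{align*}

\begin{lem}
\label{lem:red}
For every $k$, $|v(t_k)|\lesssim r_k$ and
\begin{align}
m_k|\im(e^{\ii\vartheta_k}\xi_k)|&\lesssim r_k,\label{eq:R1}\\
|\xi_{k+1}-\xi_k|&\lesssim m_kr_k,\label{eq:R2}\\
|\re(e^{\ii\vartheta_k}(\xi_{k+1}-\xi_k))|&\lesssim S_kr_k.\label{eq:R3}
\end{align}
\end{lem}
\begin{proof}
All integrals are over $B$ unless limits are shown. Let $P=b+\ii a:=e^{-\ii\delta}(y_1+\ii y_2)$. By (\ref{eq:x}),
\[
\dot b=-\gamma d\,u\sin\delta,\qquad\dot a=-\gamma d\,u\cos\delta,
\]
and $y_2=b\sin\delta+a\cos\delta$. Write $P(t_k)=b_0+\ii a_0$. By (\ref{eq:phase}),
\begin{equation}
\label{eq:Pxi}
e^{\ii\vartheta_k}\xi_k=P(t_k),\quad e^{\ii\vartheta_k}\xi_{k+1}=e^{-\ii\gamma^2\Gamma}P(t_{k+1}).
\end{equation}

Integrating $\dot u$ gives $\int d\,y_2=O(r)$. Then (\ref{eq:qstar}) gives $m|q_*|\lesssim N\rho+r$, and hence $\int d|y_2|\lesssim N\rho+r$. Therefore
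\[
W:=\sup_B|u|\lesssim N\rho+r .
\]
By (\ref{eq:mN}), $mW\lesssim r$. Thus $P=P(t_k)+O(r)$ on $B$, and
\begin{equation}
\label{eq:y2}
y_2=b_0\sin\delta+a_0\cos\delta+O(r).
\end{equation}
Integrating $\dot u$ again,
\[
u(t)=\gamma b_0F(t)+\gamma a_0\int_{t_k}^td\cos\delta+O(r).
\]
Setting $t=t_{k+1}$ yields $m|a_0|\lesssim r$, which is (\ref{eq:R1}). Consequently,
\begin{equation}
\label{eq:uF}
u=\gamma b_0F+O(r)\quad\text{on }B .
\end{equation}
Hence $\int|u|\lesssim S\rho+r\lesssim r$, and the equation for $\dot v$ gives $\sup_B|v|\lesssim r$.

We now compute the increments of $a$ and $b$ over $B$. We have $\int d(1-\cos\delta)\le V$ and $VW\lesssim N(V\rho)+Vr\lesssim mr$. So (\ref{eq:uF}) gives
\[
\Delta a=-\gamma\int d\,u+O(VW)=\gamma^2\Gamma b_0+O(mr).
\]
Integrating by parts,
\[
\Delta b=-\gamma\int\dot Fu=\gamma^2\int Fd\,y_2+\gamma\nu\int Fv .
\]
The last integral is $O(Sr)$. Insert (\ref{eq:y2}) in the other one. The term in $b_0$ is $b_0\int F\dot F=0$. The term in $a_0$ is $-a_0\Gamma+O(|a_0|NV)$, and $|a_0|N\le|a_0|m\lesssim r$. The remainder is $O(\Gamma r)$. Hence
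\[
\Delta b=-\gamma^2\Gamma a_0+O(Sr).
\]
We have shown that
\[
P(t_{k+1})=(1+\ii\gamma^2\Gamma)P(t_k)+O(Sr)+\ii\,O(mr),
\]
with real error terms. Multiply by $e^{-\ii\gamma^2\Gamma}$. Since $\Gamma^2\rho\le Sr$ and $\Gamma mr\lesssim Sr\lesssim mr$, the result is $P(t_k)+O(Sr)+\ii\,O(mr)$, again with real error terms. By (\ref{eq:Pxi}), this proves (\ref{eq:R2}) and (\ref{eq:R3}).
\end{proof}

We can now prove the theorem.

a) Let $x\ne0$. By (\ref{eq:energy}),
\begin{equation}
\label{eq:log}
\tfrac{d}{dt}\log|x|=-gv^2/|x|^2\in[-g_+,0].
\end{equation}
So the values of $|x|$ on any five consecutive blocks are comparable. For $k\ge l+2$, put
\[
\sigma_k^2:=\int_{t_{k-2}}^{t_{k+3}}\frac{v^2}{|x|^2}.
\]
Lemmas~\ref{lem:cut} and~\ref{lem:spread} give $S_k\lesssim\sigma_k$ and $r_k\lesssim\sigma_k\rho_k$.

Let $Y_k=(\bar\xi_k/|\xi_k|)^2$, with $Y_k=1$ if $\xi_k=0$, and let $A_k=|Z_k-Y_k|^2\le4$. We claim that, for some constant $c_1$,
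\begin{equation}
\label{eq:claim}
E_k\le2(A_k-A_{k+1})+c_1\sigma_k^2 .
\end{equation}
Since $E_k$ and $A_k$ are bounded, it suffices to consider $\sigma_k$ below a small constant. Then
\[
|\xi_k|^2=\rho_k^2-u(t_k)^2-v(t_k)^2\ge\rho_k^2/4 .
\]
We have $|\zeta_k-Y_k|=2|\im(e^{\ii\vartheta_k}\xi_k)|/|\xi_k|$. Thus (\ref{eq:R1}) and (\ref{eq:R2}) give
\[
D_k|\zeta_k-Y_k|\lesssim\sigma_k,\qquad|Y_{k+1}-Y_k|\lesssim D_k\sigma_k .
\]
By (\ref{eq:Z}),
\[
Z_{k+1}-Y_{k+1}=(1-D_k^2)(Z_k-Y_k)+O(D_k\sigma_k).
\]
Convexity of $|\cdot|^2$ yields $A_{k+1}\le(1-D_k^2)A_k+O(\sigma_k^2)$, and this is also true when $D_k=0$. Since
\[
E_k\le S_k^2+2D_k^2|\zeta_k-Y_k|^2+2D_k^2A_k,
\]
the claim follows.

Sum (\ref{eq:claim}) over $l+2\le k\le n-3$. The at most four omitted values of $E_k$ are bounded, so (\ref{eq:log}) gives
\[
\sum_{k=l}^{n-1}E_k\le O(1)+\frac{5c_1}{g_-}\log\frac{\rho_l}{\rho_n}.
\]
This is item a).

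b) Let $\Ec=\sum_{k=l}^nE_k$. Taking $G\ge5$, we may assume $\Ec\le1/20$. We first construct complex numbers $\eta_l,\dots,\eta_n$ of modulus one such that, for $l\le k<n$,
\begin{equation}
\label{eq:eta}
\begin{aligned}
m_k|\im(e^{\ii\vartheta_k}\eta_k)|&\lesssim\sqrt{E_k},\\
|\eta_{k+1}-\eta_k|&\lesssim m_k\sqrt{E_k}.
\end{aligned}
\end{equation}

Suppose that $|Z_l|<1/2$. Whenever $|Z_k|\le3/4$, we have $|\zeta_k-Z_k|\ge1/4$, so $D_k^2\le16E_k$ and $|Z_{k+1}-Z_k|\le4E_k$. By induction, $|Z_k|\le1/2+4\Ec<3/4$ for all $l\le k\le n$. Hence $\eta_k=1$ satisfies (\ref{eq:eta}).

Suppose that $|Z_l|\ge1/2$. By (\ref{eq:Z}),
\begin{align*}
|Z_{k+1}|^2&=(1-D_k^2)|Z_k|^2+D_k^2-D_k^2(1-D_k^2)|\zeta_k-Z_k|^2\\
&\ge|Z_k|^2-E_k .
\end{align*}
So $|Z_k|^2\ge1/5$ for $l\le k\le n$. Let $\eta_k^2=\bar Z_k/|Z_k|$, with signs chosen successively so that $\re(\eta_{k+1}\bar\eta_k)\ge0$. Then
\begin{gather*}
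|\eta_{k+1}-\eta_k|\le|\eta_{k+1}^2-\eta_k^2|\lesssim|Z_{k+1}-Z_k|\le D_k\sqrt{E_k},\\
2|\im(e^{\ii\vartheta_k}\eta_k)|=\big|\zeta_k-Z_k/|Z_k|\big|\le2|\zeta_k-Z_k|,
\end{gather*}
and (\ref{eq:eta}) holds.

In both cases $\eta_l$ is independent of $n$ and $g$. Define $x_l$ by $\xi_l=\eta_l$ and $u(t_l)=v(t_l)=0$. Then $\rho_k\le1$ for $k\ge l$, and $\int_{t_l}^\infty v^2\le1/(2g_-)$. Applying Lemma~\ref{lem:cut} at $t_{l+1},\dots,t_n$,
\begin{equation}
\label{eq:rsum}
\sum_{k=l}^{n-1}r_k^2\lesssim\int_{t_l}^\infty v^2+\sum_{k=l}^nS_k^2\lesssim1 .
\end{equation}

Write $\langle a,b\rangle=\re(\bar ab)$ and $\Lambda_k=\langle\eta_k,\xi_k\rangle$. With $\Delta$ denoting forward differences,
\[
\Delta\Lambda_k=\langle\eta_k,\Delta\xi_k\rangle+\langle\Delta\eta_k,\xi_k\rangle+\langle\Delta\eta_k,\Delta\xi_k\rangle .
\]
Multiply all arguments by $e^{\ii\vartheta_k}$, and split each product into the contributions of the real and imaginary parts.

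The first and third terms are $O(\sqrt{E_k}\,r_k)$ by (\ref{eq:R2}), (\ref{eq:R3}), (\ref{eq:eta}) and $S_k\le\sqrt{E_k}$. In the second term, the imaginary parts contribute $O(\sqrt{E_k}\,r_k)$ by (\ref{eq:R1}) and (\ref{eq:eta}). For the real parts, write $\Delta\eta_k=\kappa\eta_k$. Since $|1+\kappa|=1$, we have $\re\kappa=-|\kappa|^2/2$, and therefore
\[
|\re(e^{\ii\vartheta_k}\Delta\eta_k)|\le\tfrac12|\kappa|^2+|\kappa|\,|\im(e^{\ii\vartheta_k}\eta_k)|\lesssim E_k .
\]
Thus $|\Delta\Lambda_k|\lesssim\sqrt{E_k}\,r_k+E_k$. By Cauchy--Schwarz and (\ref{eq:rsum}), $|\Lambda_n-1|\lesssim\sqrt\Ec$. Since $|x(t_n)|\ge\Lambda_n$, item b) follows.\hfill$\blacksquare$

\section*{Proof of Theorem~\ref{thm:unif}}

\emph{Necessity in a) and b).} Either stability property gives $\tau$ such that $|x(s)|=1$ implies $|x(s+\tau)|\le1/2$. In b), $x$ stands for the trajectory $X$ itself. Let $\psi$ attain the minimum in (\ref{eq:Q}) for $I=[s,s+\tau]$, and put
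\[
\hat x=(\cos(\theta-\psi),\sin(\theta-\psi),0,0).
\]
This function satisfies the equations for $x$, except for a residual of size $\gamma d|\sin(\theta-\psi)|$ in the one for $\dot u$. Take $x(s)=\hat x(s)$. The lossless part of the dynamics is skew-symmetric, and the load term has the sign of $v$. Hence
\[
\tfrac12\le|(x-\hat x)(s+\tau)|\le\gamma\int_Id\,|\sin(\theta-\psi)|\le\gamma\sqrt{\tau Q(I)/2}.
\]
This is (\ref{eq:PE}) with $\mu=1/(2\gamma^2\tau)$.

\emph{Sufficiency in a).} Use (G) and fix an integer $n_0\ge\tau/h$, on which constants may now depend. Consider the blocks with $l\le k<l+n_0$, and let $\Ec$ be the sum of their $E_k$. By (\ref{eq:phase})--(\ref{eq:E}), $|Z_k-Z_l|+|\alpha_k-\alpha_l|\lesssim\sqrt\Ec$. Hence
\[
D_k|e^{2\ii\theta_k}-e^{-2\ii\alpha_l}Z_l|\lesssim\sqrt\Ec .
\]
Let $B_j$ have the largest $D_j$ among these blocks. The triangle inequality gives $D_k|\sin(\theta_k-\theta_j)|\lesssim\sqrt\Ec$. Therefore
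\[
\int_{B_k}d\sin^2(\theta-\theta_j)\le2S_k+2m_k\sin^2(\theta_k-\theta_j)\lesssim\sqrt\Ec .
\]
Summing over $k$ gives $\mu\lesssim\sqrt\Ec$. So the partial sums of $E_k$ grow at least linearly, uniformly in $l$ and $d\in\Dc$. Theorem~\ref{thm:main}a) now gives UES, uniformly over all admissible $g$.

Any trajectory $X$ solves (\ref{eq:x}), for some admissible $g$, with an additive input of size $O(|\Vin|+|f(\cdot,0)|)$. Variation of constants gives input-to-state stability.

\emph{Sufficiency in b).} Let $\tilde f(t,v)$ be the load term in scaled variables, and let $|X(s)|\le\bar\rho$. Then $|X|$ is nonincreasing and $\int_s^\infty v\tilde f\le\bar\rho^2/2$. By the hypotheses on $f$, for every $\eta>0$ there is $c_2=c_2(\eta,\bar\rho)$ such that
\[
|v-\tilde f(t,v)|\le\eta+c_2\,v\tilde f(t,v)\quad\text{for }|v|\le\bar\rho .
\]
Regard $v-\tilde f$ as an input to (\ref{eq:x}) with $g\equiv1$. By a), that system is UES, with constants $K$ and $\lambda$. Integrating the variation of constants bound over $[s,s+t]$ gives
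\[
t\,|X(s+t)|\le\int_s^{s+t}|X|\le\frac K\lambda\Big(\bar\rho+\eta t+\frac{c_2\bar\rho^2}2\Big).
\]
Since $\eta$ is arbitrary, $X$ tends to zero uniformly in $s$, in $d\in\Dc$ and in $|X(s)|\le\bar\rho$.\hfill$\blacksquare$

\section*{Proof of Theorem~\ref{thm:avg}}

a) Use (G) and let $d\in\Dc'_\epsilon$. Since $\int_Bd\sin\delta=0$, integration by parts in (\ref{eq:SG}) gives
\[
S=\frac1m\iint_{s<t}d(s)d(t)(t-s)[\sin\delta(t)-\sin\delta(s)],
\]
with a nonnegative integrand. Divide $B$ into $6$ or $12$ intervals of length $1/60$. Let $J_0$ be one on which $\int d$ is largest, so that $\int_{J_0}d\ge m/12$. On one side of $J_0$ there are three further intervals $J_1,J_2,J_3$, listed moving away from it.

If the mean of $d$ on $J_2$ is at least $1/2$, restrict the double integral to the pair $J_0,J_2$. Across $J_1$, $\theta$ changes by at least $\epsilon/60$, so $S\gtrsim\epsilon$. Otherwise use the pair $J_0,J_3$. Across $J_2$, $\theta$ changes by at least $1/120$, and $\int_{J_3}d\ge\epsilon/60$, so again $S\gtrsim\epsilon$. Thus $E_k\gtrsim\epsilon^2$, and Theorem~\ref{thm:main}a) gives $H(\Dc'_\epsilon)\lesssim\epsilon^{-2}$.

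For $d\equiv\epsilon$ we have $E_k\lesssim D_k^2=\epsilon^2$. By Theorem~\ref{thm:main}b), some transient keeps more than half of its norm for a time of order $\epsilon^{-2}$. Hence $H(\Dc_\epsilon)\gtrsim\epsilon^{-2}$.

b) The upper bound in a) holds for every admissible $g$. So (\ref{eq:half}) and variation of constants give the estimate. For $f(t,a)=a/R$, constant $\Vin$ and $d\equiv1-\epsilon$, the equilibrium of (\ref{eq:circ}) has $i_{L_1}=\Vin(1-\epsilon)(1-2\epsilon)/(R\epsilon^2)$.\hfill$\blacksquare$

\section*{Proof of Theorem~\ref{thm:sw}}

Use (P), and let $s_k=T(1-D_k)$ be the duration of Mode~II in period $k$. By (\ref{eq:pwm}), $|\zeta_{k+1}-\zeta_k|=2|\sin s_k|$. By (\ref{eq:Z}),
\begin{equation}
\label{eq:rec}
\zeta_{k+1}-Z_{k+1}=(\zeta_{k+1}-\zeta_k)+(1-D_k^2)(\zeta_k-Z_k).
\end{equation}
It follows that
\begin{equation}
\label{eq:low}
E_k+E_{k+1}\ge2\min\{D_k,D_{k+1}\}^2\sin^2s_k .
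\end{equation}

a) If $[\epsilon,T-\epsilon]$ contains no multiple of $\pi$, then the right side of (\ref{eq:low}) has a positive lower bound, and Theorem~\ref{thm:main}a) gives UES. Otherwise, take $s_k$ constantly equal to such a multiple. By (\ref{eq:rec}), $E_k$ decays geometrically, and Corollary~\ref{cor:iff} applies.

b) and c) Suppose that $s_k\in[\epsilon_k,T-\epsilon_k]$ with $\epsilon_k$ nonincreasing. We claim that
\begin{equation}
\label{eq:three}
E_k+E_{k+1}+E_{k+2}\gtrsim\epsilon_{k+2}^p .
\end{equation}
For $T=\pi$, this follows from (\ref{eq:low}) and $\sin s_k\gtrsim\epsilon_k$. For $T<\pi$, we have $\sin s_k\gtrsim1-D_k$. If $D_k\le1/2$, or if both $D_k$ and $D_{k+1}$ exceed $1/2$, use (\ref{eq:low}) at $k$. In the remaining case $D_{k+1}\le1/2$, and we use (\ref{eq:low}) at $k+1$. This proves (\ref{eq:three}). Theorem~\ref{thm:main}a) then gives the upper bound in b) and the sufficiency in c).

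For the converse statements when $T<\pi$, take $D_kT=\epsilon_k$. Then $E_k\le4\epsilon_k^2/T^2$.

When $T=\pi$, take $s_k=\epsilon_k$ and $s_{k+1}=\pi-\epsilon_k$ for each even $k$. For such $k$,
\[
\zeta_k=1,\quad D_k\ge\tfrac12,\quad\zeta_{k+1}=e^{2\ii\epsilon_k},\quad D_{k+1}=\epsilon_k/\pi .
\]
Therefore
\begin{align*}
|Z_{k+2}-1|&\le\tfrac34|Z_k-1|+2\epsilon_k^3/\pi^2,\\
E_k+E_{k+1}&\lesssim|Z_k-1|^2+\epsilon_k^4 .
\end{align*}

For both signals, $\sum\epsilon_k^p<\infty$ implies $\sum E_k<\infty$. By Corollary~\ref{cor:iff}, this proves the necessity in c). If $\epsilon_k\equiv\epsilon$, then $E_k\lesssim\epsilon^p$ for all large $k$. Theorem~\ref{thm:main}b), applied with $l$ large, gives the lower bound in b).\hfill$\blacksquare$

\end{document}
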